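\documentclass[10pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbb I}
\newcommand{\Pe}{P_{\mathrm e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\large\bf Exact thresholds on trees for symmetric binary-input classical-quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Channel duality exchanges the check and variable convolutions of channels with classical inputs and quantum outputs.
We ask which channel parameter decides the outcome when the two convolutions are alternated along a tree, and answer for all symmetric binary-input channels with finite-dimensional outputs, allowing arbitrary joint measurements.
On a tree of branching number $b$, the threshold for reconstructing the root is $b\eta=1$, where $\eta$ is the bias of the pretty good measurement.
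The threshold for the dual decoding problem is $b\alpha=1$, where $\alpha=\tr\sqrt{\rho_0}\sqrt{\rho_1}$ is the affinity of the two outputs.
This gives the exact stability condition for density evolution of LDPC ensembles over these channels.
It also shows that cycle codes of $(d+1)$-regular graphs of growing girth, $d\geq2$, have vanishing bit error rate if and only if $d\alpha\leq1$.
The main step is a new trace inequality: the affinity is subadditive under check convolution, although the operator inequality behind the classical proof is false.
\end{abstract}

\section{Introduction}

Two classical results describe what becomes of a bit when noisy observations are combined along a $d$-ary tree.
In the first, the vertices carry random bits and the sum across each edge is seen through a binary symmetric channel with crossover probability $p$.
Given these observations, distant bits retain information about the root exactly when $d(1-2p)^2>1$. This is the Kesten--Stigum threshold~\cite{KS,BRZ,EKPS}.
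In the second, the edges carry the bits and the vertices are parity checks.
The threshold for decoding is then reached when the Bhattacharyya parameter equals $1/d$. This is the source of the stability condition for LDPC codes~\cite{RSU} and of the threshold of cycle codes~\cite{DZ,TZ}.

Once quantum outputs are allowed, Renes' duality of channels~\cite{Renes} makes these a single problem, since it exchanges the two convolutions from which the trees are built.
It is natural to ask where the common threshold lies.
Duality itself answers this only for the duals of classical channels, whose outputs are pure states together with a classical label.
That case is the setting of belief propagation with quantum messages~\cite{BPQM,PR,MPRP}, and the correspondence between pure-state decoding and classical reconstruction was recently developed in~\cite{JNZ,Aug}.

For noncommuting mixed outputs we know only of bounds.
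The convolution inequalities of Wilde and Guha~\cite{WG} show that decoding succeeds when $dF<1$, where $F$ is the fidelity of the outputs, and purifying the outputs shows that it fails when $dF^2>1$.
Particular decoders have been analyzed numerically~\cite{BMP}.
The entropic convolution bounds of~\cite{HR,HGT} do not locate the threshold.

We show that the deciding parameter is the affinity $\alpha=\tr\sqrt{\rho_0}\sqrt{\rho_1}$, which is strictly smaller than $F$ whenever the outputs do not commute.
For reconstruction it is the dual quantity, the bias $\eta$ of the pretty good measurement.
The quantum Chernoff bound~\cite{Aud,NS} suggests this answer, since it gives $\alpha^n$ as the probability, to exponential order, of confusing two words that differ along one path of length $n$.
The difficulty is in adding up the paths.
The affinity obeys no general union bound, and a mixture of quantum hypotheses can be exponentially harder to reject than any one of its components~\cite{MSW}.

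Section~\ref{sec:prelim} introduces the two parameters.
In Section~\ref{sec:trees}, Theorem~\ref{thm:sub} supplies the missing union bound for check convolution, and Theorem~\ref{thm:tree} gives the thresholds on trees.
Section~\ref{sec:codes} derives the stability condition (Theorem~\ref{thm:stab}) and the threshold of cycle codes (Theorem~\ref{thm:cycle}).
The matrix analysis is in the appendices.
All results concern optimal measurements, with no claim about their complexity.

\section{Preliminaries}\label{sec:prelim}

\subsection{Channels and convolutions}

A channel $W$ maps a bit $z$ to a density operator $\rho_z$ on a finite-dimensional space.
It is symmetric if conjugation by some unitary exchanges $\rho_0$ and $\rho_1$.
Unless stated otherwise, channels are symmetric and inputs are uniform.
A channel is noiseless if its outputs are orthogonal and useless if they are equal.
We write
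\[
\bar\rho=\tfrac12(\rho_0+\rho_1),\qquad \Delta=\tfrac12(\rho_0-\rho_1),\qquad \delta(W)=\|\Delta\|_1,\qquad F(W)=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1 .
\]
The least probability of error in guessing the input is $\Pe(W)=\frac12(1-\delta(W))$.

Applying a quantum operation to the output degrades a channel, and $W\simeq W'$ means that each is a degraded version of the other.
A heralded mixture selects one of finitely many channels at random and reports the selection to the receiver.
The variable and check convolutions are
\[
[W\circledast W'](z)=\rho_z\otimes\rho'_z,\qquad
[W\boxast W'](z)=\tfrac12\big(\rho_z\otimes\rho'_0+\rho_{z+1}\otimes\rho'_1\big).
\]
Both preserve symmetry and degradation.
Up to equivalence they are associative and commutative, and their neutral elements are the useless and the noiseless channel, respectively.

We use the following facts about the dual channel $W^\perp$~\cite[Propositions 1 and 2, Theorems 1 and 2]{Renes}.
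It is symmetric, its equivalence class depends only on that of $W$, and
\begin{equation}\label{eq:conv}
(W^\perp)^\perp\simeq W,\qquad (W\circledast W')^\perp\simeq W^\perp\boxast W'^\perp,\qquad (W\boxast W')^\perp\simeq W^\perp\circledast W'^\perp .
\end{equation}
Moreover, dual conditional entropies of the input given the output, evaluated on $W$ and $W^\perp$, sum to one bit.

\subsection{A dual pair of parameters}

Restrict the output space to the support of $\bar\rho$ and let $m=\bar\rho^{-1/2}\Delta\bar\rho^{-1/2}$. Then $\|m\|\leq1$, and the pretty good measurement has elements $\frac12(\id\pm m)$.
Define
\[
\alpha(W)=\tr\sqrt{\rho_0}\sqrt{\rho_1},\qquad \eta(W)=\tr\Delta m=\|\bar\rho^{-1/4}\Delta\bar\rho^{-1/4}\|_2^2 .
\]
The pretty good measurement succeeds with probability $\frac12(1+\eta)$.
For the binary symmetric channel, $\alpha=2\sqrt{p(1-p)}$ and $\eta=(1-2p)^2$.

In the notation of~\cite{Renes}, the Petz entropy $\bar H^\uparrow_{1/2}$ equals $\log(1+\alpha)$, and its dual, the sandwiched entropy $\tilde H_2^\downarrow$, equals $-\log\frac12(1+\eta)$. Hence
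\begin{equation}\label{eq:dual}
\alpha(W)=\eta(W^\perp),\qquad \eta(W)=\alpha(W^\perp).
\end{equation}
By data processing, degrading a channel cannot decrease $\alpha$ or increase $\eta$.
Both parameters are affine under heralded mixtures.
Each is multiplicative under one convolution, as also used in~\cite{HGT}:
\begin{equation}\label{eq:mult}
\alpha(W\circledast W')=\alpha(W)\alpha(W'),\qquad \eta(W\boxast W')=\eta(W)\eta(W').
\end{equation}
The second identity holds because check convolution replaces $(\bar\rho,\Delta)$ by $(\bar\rho\otimes\bar\rho',\Delta\otimes\Delta')$.

Two applications of the Cauchy--Schwarz inequality give, for every Hermitian $M$,
\begin{equation}\label{eq:cs}
(\tr\Delta M)^2\leq\eta(W)\,\tr[\bar\rho^{1/2}M\bar\rho^{1/2}M]\leq \eta(W)\,\tr\bar\rho M^2 .
\end{equation}
Taking $M$ to be the sign of $\Delta$, and recalling the standard bounds $1-\delta\leq\alpha\leq F\leq\sqrt{1-\delta^2}$~\cite{Aud,FvdG}, we obtain
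\begin{equation}\label{eq:compare}
\delta^2\leq\eta\leq\delta,\qquad 2\Pe\leq\alpha\leq2\sqrt{\Pe}.
\end{equation}
Thus $\eta\to0$ means that a sequence of channels becomes useless, and $\alpha\to0$ that it becomes noiseless.

\section{Convolution on trees}\label{sec:trees}

\subsection{Subadditivity}

Our main inequality controls each parameter under the convolution not covered by \eqref{eq:mult}.

\begin{theorem}\label{thm:sub}
For any two symmetric binary-input channels,
\begin{align}
\alpha(W\boxast W')&\leq\alpha(W)+\alpha(W')-\tfrac1{90}\,\alpha(W)\alpha(W'),\label{eq:suba}\\
\eta(W\circledast W')&\leq\eta(W)+\eta(W')-\tfrac1{90}\,\eta(W)\eta(W').\label{eq:sube}
\end{align}
Inequality \eqref{eq:suba} also holds without symmetry.
\end{theorem}

For classical channels, subadditivity of $\alpha$ follows from positivity of
\[
E(S,T):=\sqrt S+\sqrt T-\sqrt{S+T}.
\]
For noncommuting $S,T\geq0$ this fails badly.
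If $S$ and $T$ project onto $\cos\vartheta|0\rangle\pm\sin\vartheta|1\rangle$, then $\langle1|\sqrt{S+T}|1\rangle=\sqrt2\sin\vartheta$, while $\langle1|\sqrt S+\sqrt T|1\rangle=2\sin^2\vartheta$.
The following lemma recovers positivity for the particular tensor products that occur at a check node.

Given positive operators $\rho$ and $\sigma$, pair their eigenvectors in the manner of Nussbaum and Szko\l a~\cite{NS}.
For each eigenvector $e$ of $\rho$ and $f$ of $\sigma$, taken from orthonormal eigenbases and having eigenvalues $\lambda,s>0$, place mass $\sqrt{\lambda s}\,|\langle e|f\rangle|^2$ at the point $\sqrt{s/\lambda}$.
Call the resulting measure $\nu_{\rho,\sigma}$.
Its total mass is $\tr\sqrt\rho\sqrt\sigma$, and $\nu_{\sigma,\rho}$ is its image under $x\mapsto1/x$.

\begin{lemma}\label{lem:one}
For positive operators $\rho,\sigma$ on one finite-dimensional space and $\rho',\sigma'$ on another,
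\[
\tr\big[\sqrt{\rho\otimes\rho'}\;E(\rho\otimes\sigma',\sigma\otimes\rho')\big]\geq\frac{47}{180}\iint\frac{\nu_{\rho,\sigma}(dx)\,\nu_{\rho',\sigma'}(dy)}{x+y}.
\]
\end{lemma}

This compares one product state with a mixture of two.
Both outputs of a check convolution are mixtures, and the resulting correction is bounded by a second lemma.

\begin{lemma}\label{lem:two}
For positive matrices $S$ and $T$, $\|E(S,T)\|_2^2\leq\frac12\tr\sqrt S\sqrt T$.
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:one} and~\ref{app:two}.

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Write $\alpha,\alpha'$ for the two affinities.
Let $R_{zz'}=\rho_z\otimes\rho'_{z'}$, $E_0=E(R_{00},R_{11})$ and $E_1=E(R_{01},R_{10})$. Then
\begin{align}
2\alpha(W\boxast W')&=\tr\big[(\sqrt{R_{00}}+\sqrt{R_{11}}-E_0)(\sqrt{R_{01}}+\sqrt{R_{10}}-E_1)\big]\notag\\
&=2(\alpha+\alpha')-\sum_{z,z'}\tr\big[\sqrt{R_{zz'}}\,E_{z+z'+1}\big]+\tr E_0E_1 .\label{eq:expand}
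\end{align}
Apply Lemma~\ref{lem:one} to each term of the sum, with $(\rho,\sigma,\rho',\sigma')=(\rho_z,\rho_{z+1},\rho'_{z'},\rho'_{z'+1})$.
Relative to $\nu_{\rho_0,\rho_1}\otimes\nu_{\rho'_0,\rho'_1}$, the four integrands add up to
\[
\frac1{x+y}+\frac1{x^{-1}+y^{-1}}+\frac1{x+y^{-1}}+\frac1{x^{-1}+y}=\frac{1+xy}{x+y}+\frac{x+y}{1+xy}\geq2 .
\]
So the sum in \eqref{eq:expand} is at least $\frac{47}{90}\alpha\alpha'$.
By Lemma~\ref{lem:two}, $\tr E_0E_1\leq\|E_0\|_2\|E_1\|_2\leq\frac{45}{90}\alpha\alpha'$.
This proves \eqref{eq:suba}.
Applying it to $W^\perp$ and $W'^\perp$ and using \eqref{eq:conv} and \eqref{eq:dual} gives \eqref{eq:sube}.
\end{proof}

\subsection{Reconstruction and decoding}

Let $\mathcal T$ be an infinite, locally finite tree with root $o$, and let $|v|$ denote the depth of a vertex.
Fix a channel $W$ and a boundary channel $B$.
Put $V_v=U_v=B$ when $|v|=n$, and for $|v|<n$ define
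\[
V_v=\mathop{\circledast}_{u\text{ child of }v}(W\boxast V_u),\qquad
U_v=\mathop{\boxast}_{u\text{ child of }v}(W\circledast U_u),
\]
where an empty convolution is the neutral element.
Denote the two channels at the root by $V_n$ and $U_n$.

The channel $V_n$ describes reconstruction.
The vertices carry independent uniform bits $Z_v$, each edge $uv$ emits $W(Z_u+Z_v)$, each vertex at depth $n$ emits $B(Z_v)$, and the input is $Z_o$.
The channel $U_n$ describes decoding, with a bit on every edge and a parity check at every vertex of depth less than $n$.
By \eqref{eq:conv}, the dual of $U_n$ is the channel $V_n$ built from $W^\perp$ and $B^\perp$.

The branching number $b$ of $\mathcal T$ is characterized as follows~\cite{Lyons}.
If $b_0>b$, there are finite vertex sets $\Gamma$ separating $o$ from infinity with $\sum_{v\in\Gamma}b_0^{-|v|}$ arbitrarily small.
If $0<b_0<b$, there are a unit flow $\theta$ from $o$ to infinity and a constant $K$ with $\theta(v)\leq Kb_0^{-|v|}$ for all $v$.
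The $d$-ary tree has $b=d$.
We also allow $\mathcal T$ to be a Galton--Watson tree with bounded offspring, known to the receiver.
In that case $b$ denotes the mean number of offspring, and $V_n$ and $U_n$ are heralded mixtures over the tree.

\begin{theorem}\label{thm:tree}
Let $W$ be a symmetric binary-input channel and $\mathcal T$ a tree as above with $b<\infty$.
\begin{enumerate}
\item If $b\,\eta(W)<1$, then $\eta(V_n)\to0$ for every $B$.
\item If $\mathcal T$ is the $d$-ary tree, $d\geq2$, and $d\,\eta(W)=1$, then $\eta(V_n)\leq90d^2/n$ for every $B$.
\item If $b\,\eta(W)>1$, there is a $c>0$ such that $\liminf_n\eta(V_n)\geq c$ for every $B$ that is not useless.
\end{enumerate}
The same statements hold with $\alpha$, $U_n$ and ``noiseless'' in place of $\eta$, $V_n$ and ``useless''.
\end{theorem}

The first two parts follow from Theorem~\ref{thm:sub} by the recursive argument familiar from the classical case~\cite{PP}.
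For the third we use a flow-weighted sum over paths, as in~\cite{EKPS}.
The obvious observable for a path is $m\otimes\dots\otimes m$, but its second moment grows too quickly when $m$ and $\bar\rho$ do not commute.
We therefore keep only those matrix elements that preserve the eigenvalue of $\bar\rho^{\otimes L}$ on each block of $L$ edges.
This is a version of the usual truncation of a branching random walk; compare~\cite{LP}.
A walk of this kind, made of logarithmic eigenvalue ratios, is used for a single long parity check in~\cite{KF}.

\begin{proof}
By duality it suffices to treat $V_n$. Write $\eta=\eta(W)$.

By \eqref{eq:mult} and \eqref{eq:sube}, $\eta(V_v)\leq\eta\sum_u\eta(V_u)$, the sum running over the children of $v$. Also $\eta(V_v)\leq1$.
Hence $\eta(V_n)\leq\sum_{v\in\Gamma}\eta^{|v|}$ for each separating set $\Gamma$ and all large $n$.
For a Galton--Watson tree, averaging gives $\eta(V_n)\leq(b\eta)^n$.
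This proves the first part.
For the second, let $x_n=\eta(V_n)$ and retain the last term of \eqref{eq:sube} for one pair of children.
Then $x_{n+1}\leq x_n-x_n^2/(90d^2)$, so $1/x_n$ grows by at least $1/(90d^2)$ in each step.

For the third part, let $\bar\rho=\sum_\lambda\lambda P_\lambda$ be the spectral decomposition and set
\[
m_\omega=\sum_{\ln(\lambda/\lambda')=\omega}P_\lambda mP_{\lambda'},\qquad
\pi(\omega)=\frac1\eta\sum_{\ln(\lambda/\lambda')=\omega}\sqrt{\lambda\lambda'}\,\|P_\lambda mP_{\lambda'}\|_2^2 .
\]
Then $m_\omega^*=m_{-\omega}$, and $\pi$ is a symmetric probability distribution on a finite set $\Omega$.
The symmetry of $W$ fixes $\bar\rho$ and changes the sign of $\Delta$ and of each $m_\omega$.
It follows that $\tr\bar\rho m_\omega=0$ and $\tr\Delta m_\omega m_{\omega'}^*=0$, and therefore
\begin{equation}\label{eq:moments}
\tr\rho_zm_\omega=(-1)^z\eta\,\pi(\omega),\qquad
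\tr\rho_zm_\omega m_{\omega'}^*=\mathbf 1[\omega=\omega']\,e^{\omega/2}\,\eta\,\pi(\omega).
\end{equation}

Let $L$ be even and let $q$ be the probability that $L$ independent samples from $\pi$ sum to zero.
By symmetry, $q$ is the probability that two independent sums of $L/2$ samples agree.
Such a sum takes at most $(L+1)^{|\Omega|}$ values, so $q\geq(L+1)^{-|\Omega|}$.
We may thus fix $L$ and $b_0<b$ with
\[
\beta:=b_0\,\eta\,q^{1/L}>1 .
\]
Let $u\wedge v$ be the last common ancestor of $u$ and $v$.
The flow $\theta$ satisfies
\begin{equation}\label{eq:flow}
\sum_{|v|=n}\theta(v)=1,\qquad \sum_{|u|=|v|=n,\ |u\wedge v|=j}\theta(u)\theta(v)\leq Kb_0^{-j}.
\end{equation}
For a Galton--Watson tree take $\theta(v)=b^{-n}$.
The expected number of pairs with $|u\wedge v|=j$ is $O(b^{2n-j})$, so \eqref{eq:flow} holds in expectation, which is all we need.

Put $N=\lfloor n/L\rfloor$, and call $(\omega_1,\dots,\omega_n)$ admissible if each of its first $N$ blocks of length $L$ sums to zero.
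For $|v|=n$ define
\[
M_v=\frac1{\eta^nq^N}\sum_{\text{admissible}}m_{\omega_1}\otimes\dots\otimes m_{\omega_n}\otimes\frac{m_B}{\eta(B)} .
\]
The first $n$ factors act on the edges from $o$ to $v$. The last acts on the boundary output at $v$, where $m_B$ is the operator $m$ of the channel $B$.
Admissibility is preserved by negation, so $M_v$ is Hermitian.

Given all vertex bits, the output is a product state.
By \eqref{eq:moments} the signs telescope, and $M_v$ has expectation $(-1)^{Z_o}$.
Now let $u\neq v$ and $|u\wedge v|=j$.
The signs cancel in the expectation of $M_uM_v^*$, which equals
\[
\eta^{-j}q^{-2N}\,\mathbb E\big[e^{(\omega_1+\dots+\omega_j)/2}\,\mathbf 1[\text{both sequences admissible}]\big].
\]
Here the two sequences are drawn from $\pi$, share their first $j$ entries and are otherwise independent.
Admissibility bounds the exponential by $e^{L\max\Omega/2}$.
The first sequence is admissible with probability $q^N$, and at least $N-j/L-1$ blocks of the second are independent of it.
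So the expectation is at most
\[
K'(\eta q^{1/L})^{-j},\qquad K'=e^{L\max\Omega/2}/q .
\]
For $u=v$ the same bound holds with $j=n$ and an extra factor $\eta(B)^{-2}$.

Finally, apply \eqref{eq:cs} to the channel $V_n$ and $M=\sum_v\theta(v)M_v$.
The left side is $1$, and \eqref{eq:flow} gives
\[
\frac1{\eta(V_n)}\leq KK'\Big(\sum_{j\geq0}\beta^{-j}+\eta(B)^{-2}\beta^{-n}\Big).
\]
The right side has a finite limit that does not depend on $B$.
\end{proof}

\subsection{Comparison with the fidelity}

The equality $\alpha=F$ requires $\sqrt{\rho_0}\sqrt{\rho_1}\geq0$, so it holds only for commuting outputs.
Any classical channel obtained by measuring the output of $W$ has Bhattacharyya parameter at least $F(W)$.
Hence, for every noncommuting channel, reducing to a symmetric classical channel before decoding strictly lowers the critical branching number.

As an example, take the qubit outputs $\rho_z=\frac12(\id+(-1)^zx\sigma_1+y\sigma_3)$ with $x>0$ and $x^2+y^2\leq1$. Then
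\[
\delta=x,\qquad F=\sqrt{1-x^2},\qquad \eta=\frac{x^2}{\sqrt{1-y^2}},\qquad \alpha=1-\frac{x^2}{1+\sqrt{1-x^2-y^2}} .
\]
The error probability and the fidelity do not depend on $y$, but both thresholds do.
As $y$ increases from $0$ to $\sqrt{1-x^2}$, the critical branching number for reconstruction moves from $1/\delta^2$ to $1/\delta$, and that for decoding from $1/F$ to $1/F^2$.

\section{Codes and channels}\label{sec:codes}

\subsection{The stability condition}

Let the polynomials $\ell(x)=\sum_{i\geq1}\ell_ix^i$ and $r(x)=\sum_{j\geq1}r_jx^j$ be the edge-perspective variable and check degree distributions of an LDPC ensemble.
Write $\ell^\circledast(D)$ for the heralded mixture of the $i$-fold variable convolutions of $D$ with weights $\ell_i$, and similarly $r^\boxast(D)$.
Density evolution over $W$ is the recursion
\[
C_n=r^\boxast(D_n),\qquad D_{n+1}=W\circledast\ell^\circledast(C_n).
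\]
When $D_0=W$, the number $\Pe(D_n)$ is the least error probability of any measurement on the computation tree of an edge after $n$ rounds.
The next theorem extends the stability condition of~\cite{RSU}.

\begin{theorem}\label{thm:stab}
Let $W$ be a symmetric binary-input channel.
\begin{enumerate}
\item If $\ell'(0)r'(1)\alpha(W)<1$, there is a $\xi>0$ such that $\Pe(D_n)\to0$ exponentially fast whenever $\Pe(D_0)<\xi$.
\item If $\ell'(0)r'(1)\alpha(W)>1$, there is a $\xi>0$ such that $\liminf_n\Pe(D_n)\geq\xi$ whenever $D_0$ is not noiseless.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:mult} and \eqref{eq:suba}, $\alpha(D_{n+1})\leq\alpha(W)\,\ell\big(r'(1)\alpha(D_n)\big)$.
In the first case the right side is a contraction near zero, and the claim follows from \eqref{eq:compare}.

In the second case, improve the recursion by making the output of every variable node of degree at least three noiseless.
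By induction, $C_n$ is then a degraded version of the channel $U_n$ with boundary $C_0$ on a Galton--Watson tree.
The number of offspring is binomial with parameters $(j,\ell_1)$, where $j$ has probability $r_j$, so its mean is $\ell'(0)r'(1)$.
The channel $C_0$ is not noiseless, since $\eta(C_0)=r(\eta(D_0))<1$.
Theorem~\ref{thm:tree} gives $\liminf_n\alpha(C_n)\geq c$ with $c$ independent of $D_0$.
Now use $\alpha(D_{n+1})\geq\ell_1\alpha(W)\alpha(C_n)$ and \eqref{eq:compare}.
\end{proof}

\subsection{Cycle codes}

The cycle code of a graph has a bit on each edge and a parity check at each vertex.
For these codes the tree threshold is also the threshold of unrestricted decoding.On the binary symmetric channel this is known from~\cite{DZ,TZ}.

\begin{theorem}\label{thm:cycle}
Let $W$ be a symmetric binary-input channel and $d\geq2$.
Consider the cycle codes of any sequence of $(d+1)$-regular graphs whose girth tends to infinity.
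The bit error rate for a uniformly random codeword, minimized over all measurements, tends to zero if $d\,\alpha(W)\leq1$.
It stays bounded away from zero if $d\,\alpha(W)>1$.
\end{theorem}

\begin{proof}
Fix $k$, and suppose the girth exceeds $2k+1$.
Each edge $e$ then joins two disjoint $d$-ary trees of depth $k$.
Using only the checks at depth less than $k$, the channel from the bit $Z_e$ to the outputs on this double tree is $W\circledast U_k\circledast U_k$, with useless boundary.
By \eqref{eq:compare}, its pretty good measurement errs with probability at most $\alpha(U_k)^2$.
By symmetry this probability is the same for every word satisfying those checks, so the bound applies to the cycle code.

The pretty good measurement for the whole code induces the pretty good measurement for each bit, whose error is at most twice the optimum~\cite{BK}.
Its bit error rate is therefore at most $2\alpha(U_k)^2$.
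If $d\,\alpha(W)\leq1$, this tends to zero with $k$ by Theorem~\ref{thm:tree}.

For the converse we perturb the code and use the chain rule, in the spirit of the area theorem~\cite{RU}.
Choose $s>0$ with $d(1-s)\alpha(W)>1$.
Let $W_s$ be the heralded mixture that is noiseless with probability $s$ and is $W$ otherwise, and let $c$ be its constant in the decoding form of Theorem~\ref{thm:tree}.
In a graph with $n$ edges, delete each check independently with probability $\varepsilon>0$.
Let $Z$ be a uniform word of the enlarged code and $O$ the resulting outputs of $W$.
Let $R$ contain each edge independently with probability $s$.
All entropies are in bits and are conditioned on these random choices.

Write $H_0$ for the entropy of the codeword given the outputs for the original code.
Revealing the parities at the deleted checks restricts $Z$ to a coset of that code, and there are at most $n$ checks.
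Symmetry, the chain rule and strong subadditivity thus give
\[
H_0+\varepsilon n\geq H(Z|O)\geq H(Z_R|O)\geq s\sum_eH(Z_e|O,Z_{R\setminus e}).
\]
In the term for $e$, additionally reveal all bits outside the double tree and the parities at all its vertices of depth less than $k$.
A vertex at depth $k$ then determines the bit on its parent edge, unless its check was deleted.
By symmetry, the remaining entropy is that of the channel $W\circledast U_k\circledast U_k$, where $U_k$ is now built from $W_s$ and the boundary is the erasure channel with erasure probability $\varepsilon$.

For $k$ large, depending on $\varepsilon$, we have $\alpha(U_k)\geq c/2$.
Every channel satisfies $H\geq H_{\min}\geq\Pe\geq\alpha^2/4$.
So each term is at least $c'=\alpha(W)^2(c/2)^4/4$, which does not depend on $\varepsilon$.
Taking $\varepsilon=sc'/2$ yields $H_0\geq nsc'/2$ for all large $n$.
By Fano's inequality, a decoder with bit error rate $p$ must have binary entropy $h(p)\geq H_0/n$.
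\end{proof}

\section{Discussion}

For symmetric binary-input channels, the Kesten--Stigum threshold and the stability condition are dual forms of one theorem, governed by the pair $\eta(W)=\alpha(W^\perp)$.

The constant $\frac1{90}$ in Theorem~\ref{thm:sub} has not been optimized.
The erasure channel shows that it cannot exceed $1$, and we do not know whether $1$ is admissible.
If it is, density evolution over $W$ succeeds whenever it does over the erasure channel with erasure probability $\alpha(W)$.
One can ask for the same comparison for arbitrary linear codes; for classical channels and the equivocation it was recently established in~\cite{Sharp}.
Our argument does not reach that far, because general codes are not built from the two convolutions.
It also remains open whether efficient measurements can attain the thresholds for mixed outputs.

\appendix

\section{One product state against two}\label{app:one}

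Let $\psi(x)=x/(1+x)$, which is concave and operator monotone, and let $\chi(x)=x\psi'(x)=x/(1+x)^2$.
With $d\varpi=dt/(\pi\sqrt t)$ on $(0,\infty)$, we have for $a,b\geq0$
\begin{equation}\label{eq:integrals}
\int\psi\big(\tfrac{a^2}t\big)d\varpi=a,\qquad
\int\psi\big(\tfrac{a^2}t\big)\psi\big(\tfrac{b^2}t\big)d\varpi=\frac{ab}{a+b},\qquad
\int\psi\big(\tfrac{a^2}t\big)\chi\big(\tfrac{b^2}t\big)d\varpi=\frac{a^2b}{2(a+b)^2},
\end{equation}
with the convention $0/0=0$.
The second formula follows from the first by partial fractions, and the third from the second by applying $\frac b2\partial_b$.

The first formula reduces the square roots in $E$ to $\psi$.
The weight $\sqrt\rho\otimes\sqrt{\rho'}$ is in turn a superposition of products of spectral projectors, and we prove an inequality for each such product.

\begin{lemma}\label{lem:layer}
Let $\rho,\sigma,\rho',\sigma'$ be as in Lemma~\ref{lem:one}, and put $S=\rho\otimes\sigma'$ and $T=\sigma\otimes\rho'$.
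Let $\lambda_i$ and $\mu_j$ be the eigenvalues of $\rho$ and $\rho'$, and let $\langle\cdot\rangle_i$ and $\langle\cdot\rangle_j$ denote expectations in the corresponding eigenvectors.
For $\gamma,\gamma'>0$, let $P$ and $P'$ project onto the eigenvectors with $\lambda_i>\gamma$ and $\mu_j>\gamma'$. Then
\[
\tr\big[(P\otimes P')\big(\psi(S)+\psi(T)-\psi(S+T)\big)\big]\geq\sum_{\lambda_i>\gamma,\ \mu_j>\gamma'}\big(k^{(1)}_{ij}+k^{(2)}_{ij}+k^{(3)}_{ij}\big),
\]
where
\begin{align*}
k^{(1)}_{ij}&=(1-\gamma/\lambda_i)\,\langle\psi(\gamma'\sigma)\rangle_i\,\langle\chi(\lambda_i\sigma')\rangle_j,\\
k^{(2)}_{ij}&=(1-\gamma'/\mu_j)\,\langle\chi(\mu_j\sigma)\rangle_i\,\langle\psi(\gamma\sigma')\rangle_j,\\
k^{(3)}_{ij}&=(\gamma/\lambda_i)\,\langle\psi(\gamma'\sigma)\rangle_i\,\langle\psi(\gamma\sigma')\rangle_j .
\end{align*}
\end{lemma}

\begin{proof}
\emph{Removing a commuting part.}
Put $r=(\rho-\gamma)P$ and $g=(\id+\gamma'\sigma)^{-1}$, and likewise $r'=(\rho'-\gamma')P'$ and $g'=(\id+\gamma\sigma')^{-1}$.
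Since $\rho\leq\gamma\id+r$ and $\rho'\leq\gamma'\id+r'$,
\begin{equation}\label{eq:base}
\id+S+T\leq(g\otimes g')^{-1}+r\otimes\sigma'+\sigma\otimes r'=(g\otimes g')^{-1/2}(\id+X+Y)(g\otimes g')^{-1/2},
\end{equation}
where $X=\sqrt g\,r\sqrt g\otimes g'\sigma'$ and $Y=g\sigma\otimes\sqrt{g'}\,r'\sqrt{g'}$ are positive.

Let $w=\sqrt g\,P\sqrt g$, let $\Pi$ be its support projector, and let $v=\Pi-w\geq0$.
Then $\Pi$ has rank $p=\tr P$, and
\[
\tau:=\tr v=\tr P\psi(\gamma'\sigma).
\]
Define $w',\Pi',v',p',\tau'$ in the same way.
Note that $X$ is supported in $\Pi\otimes\id$ and $Y$ in $\id\otimes\Pi'$.
Inverting \eqref{eq:base} gives
\begin{equation}\label{eq:first}
\tr(P\otimes P')\psi(S+T)\leq pp'-(p-\tau)(p'-\tau')+\tr(w\otimes w')\psi(X+Y).
\end{equation}

\emph{Passing to the complement.}
The operators
\[
M_X=\Pi\otimes(\id-w')-v\otimes v',\qquad M_Y=(\id-w)\otimes\Pi'
\]
are positive, the first because $\Pi\geq v$ and $\id-w'\geq v'$.
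Expanding shows that
\[
\id-M_X-M_Y=w\otimes w'+(\id-\Pi)\otimes(\id-\Pi')\geq w\otimes w' .
\]
By operator monotonicity, $\psi(X+Y)$ dominates both $\psi(X)$ and $\psi(Y)$.
Its full trace obeys Rotfel'd's inequality,
\[
\tr\psi(X+Y)=\tr X(\id+X+Y)^{-1}+\tr Y(\id+X+Y)^{-1}\leq\tr\psi(X)+\tr\psi(Y).
\]
Combining these facts and using the supports of $X$ and $Y$,
\begin{align}
\tr(w\otimes w')\psi(X+Y)&\leq\tr(\id-M_X)\psi(X)+\tr(\id-M_Y)\psi(Y)\notag\\
&=\tr(\id\otimes w')\psi(X)+\tr(v\otimes v')\psi(X)+\tr(w\otimes\id)\psi(Y).\label{eq:second}
\end{align}

On the range of $P\otimes\id$ we have $\id+S=(\id\otimes g')^{-1}(\id+r\otimes g'\sigma')$, with commuting factors. Hence
\[
\tr(P\otimes P')\psi(S)=p\tau'+\tr(\id\otimes w')\psi(r\otimes g'\sigma'),
\]
and similarly for $T$.
Together with \eqref{eq:first} and \eqref{eq:second}, this shows that the left side of the lemma is at least $\Sigma_1+\Sigma_2+\Sigma_3$, where
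\begin{align*}
\Sigma_1&=\tr(\id\otimes w')\big[\psi(r\otimes g'\sigma')-\psi(X)\big],\\
\Sigma_2&=\tr(w\otimes\id)\big[\psi(g\sigma\otimes r')-\psi(Y)\big],\\
\Sigma_3&=\tr(v\otimes v')(\id+X)^{-1}.
\end{align*}

\emph{The first two remainders.}
Sum over an eigenbasis $|y\rangle$ of $\sigma'$, with eigenvalues $y$, and put $\kappa=y/(1+\gamma y)$. Then
\[
\Sigma_1=\sum_y\frac{\langle y|P'|y\rangle}{1+\gamma y}\Big[\tr\psi(\kappa r)-\tr\psi\big(\kappa\sqrt r\,g\sqrt r\big)\Big].
\]
Let $r_i=\lambda_i-\gamma$ for $\lambda_i>\gamma$.
Concavity of $\psi$, used twice, bounds the bracket from below by
\[
\sum_{\lambda_i>\gamma}\big[\psi(\kappa r_i)-\psi(\kappa r_i\langle g\rangle_i)\big]\geq\sum_{\lambda_i>\gamma}\chi(\kappa r_i)\,\langle\id-g\rangle_i .
\]
Now $\id-g=\psi(\gamma'\sigma)$ and $\chi(\kappa r_i)/(1+\gamma y)=(1-\gamma/\lambda_i)\chi(\lambda_iy)$.
Thus $\Sigma_1\geq\sum k^{(1)}_{ij}$.
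Exchanging the two systems gives $\Sigma_2\geq\sum k^{(2)}_{ij}$.

\emph{The third remainder.}
Since $g'\sigma'\leq\id/\gamma$,
\[
\Sigma_3\geq\tau'\,\tr\big[v\,(\id+\sqrt g\,r\sqrt g/\gamma)^{-1}\big].
\]
We evaluate the last trace on the range of $P$.
There let $G=PgP$, which is invertible, and put $h=G^{-1}-\id\geq0$ and $c=(\gamma\rho^{-1})^{1/2}\leq\id$.
The isometry in the polar decomposition of $\sqrt g\,P$ identifies $v$ with $\id-G$ and $\sqrt g\,r\sqrt g$ with $\sqrt G\,r\sqrt G$.
So the trace equals
\[
\tr h(h+\rho/\gamma)^{-1}=\tr\psi(chc)=\tr c\sqrt h\,\big(\id+\sqrt h\,c^2\sqrt h\big)^{-1}\sqrt h\,c\geq\tr c^2\psi(h).
\]
As $\psi(h)=\id-G=P\psi(\gamma'\sigma)P$, we conclude that $\Sigma_3\geq\sum k^{(3)}_{ij}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Apply Lemma~\ref{lem:layer} with $\sigma/t$ and $\sigma'/t$ in place of $\sigma$ and $\sigma'$, and integrate against $d\varpi(t)\,d\sqrt\gamma\,d\sqrt{\gamma'}$.
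Since $\int P\,d\sqrt\gamma=\sqrt\rho$, the left side becomes $\tr\sqrt{\rho\otimes\rho'}\,E(S,T)$.

On the right, expand in eigenbases of $\sigma$ and $\sigma'$.
Consider the term with eigenvalues $\lambda,s,\mu,s'$ of $\rho,\sigma,\rho',\sigma'$; it vanishes unless all four are positive.
Put $a=\sqrt{\mu s}$ and $b=\sqrt{\lambda s'}$, and substitute $\gamma=u^2\lambda$ and $\gamma'=u'^2\mu$.
By \eqref{eq:integrals}, the term is the product of the two squared overlaps with
\[
\sqrt{\lambda\mu}\int_0^1\!\!\int_0^1\left[(1-u^2)\frac{u'^2a^2b}{2(u'a+b)^2}+(1-u'^2)\frac{u^2ab^2}{2(a+ub)^2}+u^2\frac{uu'ab}{u'a+ub}\right]du\,du' .
\]
Replace $u'a+b$ and $a+ub$ by the larger quantity $a+b$.
The first two summands then contribute $\frac19\cdot\frac{ab}{a+b}$ together.
In the third, use $u'a+ub\leq\max(u,u')(a+b)$ and $\iint u^2\min(u,u')\,du\,du'=\frac3{20}$.
The displayed expression is therefore at least
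\[
\Big(\frac19+\frac3{20}\Big)\sqrt{\lambda\mu}\,\frac{ab}{a+b}=\frac{47}{180}\cdot\frac{\sqrt{\lambda s}\,\sqrt{\mu s'}}{\sqrt{s/\lambda}+\sqrt{s'/\mu}} .
\]
Summing over the eigenvectors proves the lemma.
\end{proof}

\section{The square root of a sum}\label{app:two}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
With $N=\sqrt{S+T}$, expanding the square gives
\begin{equation}\label{eq:square}
\|E(S,T)\|_2^2=2\tr\sqrt S\sqrt T-2\tr\sqrt S(N-\sqrt S)-2\tr\sqrt T(N-\sqrt T).
\end{equation}
For $G=(\id+S)^{-1}\leq\id$, the resolvent identity yields
\[
\psi(S+T)-\psi(S)=G\sqrt T\big(\id+\sqrt T\,G\sqrt T\big)^{-1}\sqrt T\,G\geq G\,\psi(T)\,G .
\]
Replace $S,T$ by $S/t,T/t$, take the trace against $\sqrt S$, and integrate against $d\varpi$.
Let $|a\rangle$ and $|b\rangle$ run over eigenbases of $\sqrt S$ and $\sqrt T$, with eigenvalues $a$ and $b$.
Using $(1+x)^{-2}=1-\psi(x)-\chi(x)$ and \eqref{eq:integrals}, we find
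\[
\tr\sqrt S(N-\sqrt S)\geq\sum_{a,b}|\langle a|b\rangle|^2\left[\frac{ab^2}{a+b}-\frac{a^2b^2}{2(a+b)^2}\right].
\]
Add the same inequality with $S$ and $T$ exchanged.
The two brackets sum to $ab-a^2b^2/(a+b)^2\geq\frac34ab$.
Hence the last two terms of \eqref{eq:square} subtract at least $\frac32\tr\sqrt S\sqrt T$, which proves the lemma.
\end{proof}

\end{document}
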